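# Optimal Data Offloading Is Local in Bounded-Degree Fog Networks with Random Costs and Arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In network-aware federated learning, each device decides whether to process, offload or discard its data. Capacity constraints couple these decisions across all devices and time slots, and in the worst case one optimal decision depends on the whole network. We prove that randomness removes this dependence on every topology with bounded degree and bounded integer capacities. We assume that costs and arrivals are independent and sufficiently spread out; in particular, any link or processor is sometimes too expensive to use. No condition is placed on congestion or on short cycles. A device that sees $R$ hops and $R$ time slots around itself can then compute its exact globally optimal decisions, and certify them against every possible state of the remaining network, except with probability exponentially small in $R$. For $n$ devices and $T$ slots, radius and lookahead $O(\log nT)$ therefore reproduce the clairvoyant centralized optimum with high probability. Logarithmic radius is also necessary. The main step shows that one extra datapoint displaces a chain of other datapoints whose length has a geometric tail.

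## I. Introduction

Fog computing lets a device pass training data to a neighbor that can process it more cheaply. Wang et al. [1] formulated the resulting tradeoff among processing, transfer and model error as one optimization over all devices and time slots. When costs are linear and capacities never bind, they showed that each device simply takes its cheapest option. When capacities bind, they suggested local repair if violations are rare, and a generic solver otherwise.

Offloading is most needed when resources are scarce, and that is where a generic solver is least attractive. It must collect the state of every device, and it needs costs and arrivals for the entire future. This raises the question studied here: *how far must a device see, in space and in time, to make the decision that an omniscient planner would make?*

### A. Data Movement under Capacity Constraints

Suppose a device collects one more datapoint. The best response may be to send it to a neighbor that is already full. That displaces a second datapoint, which goes to another full device, and so on. We call this chain a *cascade*. Long cascades would cause three difficulties.

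**Distributed control.** A local decision could depend on a remote device.

**Prediction.** Offloaded data is processed one slot later, so cascades also travel through time. A present decision could depend on the distant future.

**Churn.** One departure could force the whole network to replan.

For adversarial inputs, a cascade can cross the entire network. However, the synthetic experiments of [1] use random costs and Poisson arrivals. We show that under such randomness cascades are short, provided that processing and link costs can exceed the value of a datapoint.

### B. Outline and Summary of Contributions

Section II reviews earlier work. Section III states the model and Assumptions A1–A3, which all our positive results use. All constants are independent of $n$, $T$ and the topology, given the degree and capacity bounds.

**Short cascades** (Section IV-A). The length of a cascade has a geometric tail (Theorem 1).

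**Exact local decisions** (Sections IV-B and IV-C). Each optimal decision can be certified from a neighborhood of radius $R$, except with probability $e^{-\Omega(R)}$ (Theorem 2). This gives a feasible local policy with an exponentially small expected optimality gap per link. At logarithmic radius it is exactly optimal with high probability (Theorem 3).

**Robustness** (Section IV-D). A device's absence for one slot changes $O(1)$ decisions in expectation. Adversarial cost errors of size $\eta$ cause an expected loss of $o(\eta)$ per link (Theorem 4).

**Limits** (Section V). Logarithmic radius is necessary. Without randomness, every policy of radius $R$ can lose $\Omega(1/R)$ per device (Theorem 5).

## II. Related Work

### A. Offloading and Local Optimization

We take the data movement problem from [1]. Later work combines offloading with device sampling [2].

Local algorithms can approximate the *value* of packing and covering programs on worst-case inputs [3]. Exponential decay of the sensitivity of the *solution* is known under strong convexity or uniform second-order conditions [4], [5], [6]. Linear costs with hard capacities do not satisfy those conditions. Belief propagation solves minimum-cost flow exactly when the optimum is unique [7], but its iteration bounds grow polynomially with network size, even for randomly perturbed costs [8].

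### B. Correlation Decay in Random Optimization

Aldous [9], Gamarnik, Nowicki and Swirszcz [10], and Wästlund [11] analyzed random matching problems through recursions on trees. Gamarnik, Goldberg and Weber [12] treat general graphs under conditions that relate interaction strength, disorder and degree. The closest result we know is by Lam and Sen [13]. For maximum weight matching with exponential weights, they prove exponential decay on locally tree-like graphs and polynomial decay on graphs of maximum degree three.

Our model has more sources of randomness than [13], and its flow network is bipartite, so it does not contain theirs. It allows arbitrary cycles, any degree bound, multi-unit flows and arbitrarily weak disorder within A1–A3. To our knowledge, exponential locality of an exact optimum was not known in this generality.

We borrow several tools. These are flow decomposition [14], Shapley's substitutes inequality [15], Cunningham's strongly feasible trees [16], and the threshold argument of the isolation lemma [17]. Comparing probabilities by a local modification is the finite-energy method of percolation theory [18]. The new step is a modification of the optimal tree that ends a cascade while preserving every price in the network.

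## III. Model and Optimization Formulation

### A. Data Movement Optimization

There are $n$ devices and $T$ slots. In slot $t$, device $u$ collects $D_u(t)$ units of data. It processes $x_{uu}(t)$ of them, discards $q_u(t)$, and sends $x_{uv}(t)$ to neighbor $v$ for processing in slot $t+1\le T$. The problem is

$$
\min\ \sum_t\Big[\sum_{u\ne v}c_{uv}(t)x_{uv}(t)+\sum_u\big(c_u(t)G_u(t)+h_{u,t}(G_u(t))+f_u(t)q_u(t)\big)\Big] \tag{1}
$$

over nonnegative integers, subject to

$$
G_u(t)=x_{uu}(t)+\sum_{v\ne u}x_{vu}(t-1)\le C_u(t),
$$

$$
q_u(t)+\sum_v x_{uv}(t)=D_u(t),\qquad x_{uv}(t)\le C_{uv}(t)\quad(u\neq v).
$$

The topology may change with $t$. In each slot, a device has at most $\Delta$ incoming and $\Delta$ outgoing links. All capacities are integers at most $K$. The topology, capacities, discard costs $f_u(t)$ and convex functions $h_{u,t}$ are fixed arbitrarily.

With linear $h$, problem (1) covers both linear error models of [1]. Its continuous relaxation then has an integral optimum. The choice $h(G)\propto1/\sqrt{1+G}$ gives an integer version of their convex model, shifted to be finite at zero.

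### B. Flows, Prices and Cascades

For each device and slot, create a *source* $i$ with supply $D_i$ and a *processor* $j$ with capacity $C_j$. Join them by an *own arc* of zero cost and unlimited capacity. A *link* $e=(i,j)$ joins a source to a neighbor's processor in the next slot. It has cost $c_e$ and capacity $C_e$. Delete processors and links of zero capacity. Distances below refer to this bipartite graph, ignoring directions.

Add a sink $o$. Each source has an uncapacitated discard edge to $o$ with unit cost $f_i$. Each processor has a processing edge to $o$ that carries its load $G_j$. Write $h_j'(g)=h_j(g)-h_j(g-1)$.

Given a flow, a *residual step* increases or decreases the flow on one edge by one unit within its bounds. Its cost is the resulting change in the objective. Let $\mathrm{OPT}(b)$ be the optimal cost for a supply vector $b$, where we also allow supplies $b_j\le C_j$ at processors.

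**Lemma 1 (Standard flow facts).**

(a) *For each node $w$, the marginal cost $\mathrm{OPT}(b+\mathbf 1_w)-\mathrm{OPT}(b)$ is nondecreasing in $b$.*

(b) *The optimal cost subject to $x_e=k$ is convex in $k$.*

(c) *Suppose link and processing costs are independent and have densities. Almost surely, the optimal flow is unique for every $b$. If $b_j<C_j$ for all processors, each node $w$ also has a unique cheapest simple residual path to $o$. Adding one unit of supply at $w$ changes the optimum by sending one unit along this path.*

The proof is in Appendix A. The path in (c) is the *cascade from $w$*. Its cost $y_w$ is the *price* of $w$, and $N_w$ denotes the number of processors on it.

### C. Random Costs and Arrivals

Fix $F>0$ with

$$
F\ \ge\ \max_i f_i-\min_j h_j'(1). \tag{2}
$$

Thus $F$ bounds the value of processing one unit. We assume that all $c_e$, $c_j$ and $D_i$ are independent and nonnegative. They need not be identically distributed.

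- **A1 (Processing costs).** Each $c_j$ has a density $g_j$ with $g_j\ge\gamma>0$ on $[0,F]$.
- **A2 (Link costs).** Each $c_e$ has a density $g_e$ with $g_e(z)\le\phi\,\mathbb P(c_e>F)$ for all $z$.
- **A3 (Arrivals).** There is $\kappa\in(0,1]$ such that, for a source $i$ with $d_i$ arcs, $\mathbb P(D_i=b)\ge\kappa\,\mathbb P(D_i=a)$ whenever $0\le a,b\le Kd_i$ and $|a-b|\le K$.

For example, $U(0,1)$ costs satisfy A1 and A2 when $F<1$, with $\gamma=1$ and $\phi=1/(1-F)$. Exponential costs satisfy them for every $F$. Poisson arrivals with means in a fixed compact subset of $(0,\infty)$ satisfy A3. Geometric arrivals with mean at least $K$ satisfy it with $\kappa=1/e$.

Throughout, set

$$
A=\frac{2\Delta K\phi}{\gamma\kappa^2},\qquad \rho=\frac{A}{1+A},\qquad \varepsilon_s=2K\phi F\rho^{\,s}. \tag{3}
$$

Note that $\rho<1$ for all values of the parameters.

## IV. Optimization Model Analysis

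### A. The Length of a Cascade

**Theorem 1 (Cascades are short).** *Under A1–A3, for every node $w$ and every $m\ge1$,*

$$
\mathbb P(N_w\ge m+2)\le\rho\,\mathbb P(N_w\ge m).
$$

*Hence $\mathbb P(N_w\ge2s+1)\le\rho^s$ and $\mathbb E N_w\le2(1+A)$. If $w$ is a source, its own supply need not satisfy A3.*

*Proof.* The full proof is in Appendix B. The cascades from all nodes form a tree. Given a long cascade, we cut one of its links and let a nearby processor absorb the extra unit. That processor's cost takes over the role of the link's cost, so all prices stay the same. Changing at most two arrival counts restores flow conservation. The operation loses only a constant factor in probability, and it can be undone in at most $2\Delta K$ ways. ∎

The proof does not take a union bound over the possible routes of the cascade. This is why it needs no condition such as $\Delta\rho<1$.

### B. Local Certificates of Optimality

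Theorem 1 concerns one extra unit. The next result allows everything outside a neighborhood to change at once.

**Theorem 2 (Exact locality).** *Assume A1–A3. For each link $e=(i,j)$ and integer $s\ge0$, there is a test that reads only the data within distance $4s+2$ of $i$. It returns either an integer or "undecided," and has two properties.*

(a) *A returned integer equals $x_e$ in every optimal solution of (1), whatever the data outside that neighborhood.*

(b) *The test is undecided with probability at most $\varepsilon_s$.*

*Proof.* The full proof is in Appendix C. The rest of the network affects the neighborhood only by taking data from its boundary sources. The test considers the two extreme cases, in which all or none of that data is taken. These bracket the thresholds with which $c_e$ must be compared. We interpolate between the extremes by varying the boundary discard costs. A price changes during this interpolation only while its cascade reaches the boundary, and Theorem 1 bounds the probability of that event. ∎

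### C. Distributed and Online Data Movement

The *local policy* of radius $R=4s+2$ works as follows. In each slot, a device runs the test on its outgoing links. It sends the certified amounts and sends nothing on undecided links. It then divides its remaining data between local processing and discarding at minimum cost, given what it has received.

The policy uses only the data of devices within $R$ hops and slots within $R$ of the present. It does not need to know the distributions. Let $L\le\Delta nT$ be the number of links over all slots.

**Theorem 3 (Performance of the local policy).** *The local policy is always feasible. Under A1–A3:*

(a) *Its expected cost exceeds the expected optimum by at most $LKF\varepsilon_s$.*

(b) *If $s\ge(1+A)\ln(2K\phi FL/\delta)$, it equals the optimal solution with probability at least $1-\delta$.*

(c) *If the sizes of neighborhoods are bounded by a fixed polynomial in their radius, the exact optimum can be computed with $O(nT)$ expected arithmetic operations.*

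*Proof.* Start from an optimal solution and discard the data on undecided links. This preserves feasibility. By (2) and convexity, it costs at most $F$ per unit, and each link carries at most $K$ units. Reoptimizing the own arcs can only reduce the cost, and it yields the local policy. This proves feasibility and (a).

Part (b) follows from a union bound and $\rho\le e^{-1/(1+A)}$.

For (c), increase $s$ on each link until its test succeeds. A test solves $O(K)$ flow problems on its neighborhood. Supply above $Kd_i$ is necessarily discarded, so successive shortest paths solve each problem in time polynomial in $s$. Stage $s\ge1$ is reached with probability at most $\varepsilon_{s-1}$. The expected work per link is therefore bounded. ∎

Part (c) applies, for example, to wireless networks with bounded range and device density. On an expander, the radius in (b) may cover all devices. The lookahead bound and the fixed-radius guarantees remain informative there.

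### D. Churn and Imperfect Information

**Theorem 4 (Stability).** *Assume A1–A3.*

(a) *If a given device's source and processor in a given slot are removed, the optimal arc flows change by at most $4(\Delta+2)K(1+A)$ in expected $\ell_1$ norm.*

(b) *There is a constant $\nu>0$ with the following property. Let an adversary who sees the instance perturb each link and processing cost by at most $\eta\le1$. Then a given link's optimal decision changes with probability $O(\eta^\nu)$. Using the perturbed link decisions, with local processing chosen at the true costs, has expected excess cost $O(L\eta^{1+\nu})$.*

*Proof.* The full proof is in Appendix D. A departure is a bounded number of cascades. For (b), the certificate of Theorem 2 usually holds with a margin that the perturbation cannot overcome. ∎

## V. Limits of Locality

Call a policy *$R$-local* if each link decision depends only on devices within $R$ hops of the sender and on randomness independent of the instance. It may see all time slots.

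**Theorem 5 (Lower bounds).** *There is a constant $c\in(0,1)$ and a family of line networks with $T=2$, $K=1$ and $\Delta=2$ such that every feasible $R$-local policy, $R\ge1$, satisfies the following.*

(a) *With $U(0,1)$ costs, Poisson$(1)$ arrivals and $F=0.9$, it is optimal with probability at most $(1-c^R)^{\lfloor cn/R\rfloor}$.*

(b) *For some fixed costs and arrivals, its expected excess cost is at least $c\lfloor cn/R\rfloor$.*

*Proof.* The full proof is in Appendix E. We construct a stretch of the line in which all devices offload left or all offload right, depending on a cost at the far end. ∎

By (a), exact optimality with constant probability requires $R=\Omega(\log n)$, matching Theorem 3(b). By (b), the exponential bound in Theorem 3(a) fails for worst-case inputs.

## VI. Conclusion and Future Work

Under A1–A3, capacity constraints do not make optimal offloading a global problem on any bounded-degree network with bounded capacities. A device can usually determine its exact optimal decisions from a bounded region of space and time, and it can tell when that region suffices.

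Several questions remain. Our constants can be large: for Poisson arrivals, $1/\kappa$ can grow exponentially with the number of data units per slot. We do not know whether the theorem survives deterministic arrivals, or data so valuable that A1 and A2 fail. Unbounded degrees and correlated costs are also not covered. Finally, our test collects an entire neighborhood, and it would be useful to obtain the same guarantees with short messages.

## Appendix: Proofs

### A. Proof of Lemma 1

The difference $x'-x$ of two integer flows decomposes into unit simple paths and cycles, each agreeing in sign with $x'-x$ on every edge [14]. The paths account for the difference in supplies. For any component $z$, the flows $x+z$ and $x'-z$ respect all edge bounds. Convexity on each edge gives

$$
\mathrm{cost}(x+z)+\mathrm{cost}(x'-z)\le\mathrm{cost}(x)+\mathrm{cost}(x'). \tag{4}
$$

For (a), take optima for $b$ and $b+\mathbf 1_w+\mathbf 1_{w'}$, and let $z$ be a path starting at $w$. For (b), take optima with $x_e=k-1$ and $x'_e=k+1$, and let $z$ be a cycle through $e$.

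For (c), own arcs and discard edges form a forest. Every nonzero circulation therefore uses a link or a processing edge. There are finitely many load vectors. So, almost surely, no simple residual cycle of length at least three has zero cost, and distinct simple residual paths from a node to $o$ have distinct costs. Two distinct optima would give a cycle of zero cost by (4). This proves uniqueness.

A residual path to $o$ always exists. A source can discard, and a processor can either process another unit or return one to a source. Finally, apply (4) to optima for $b$ and $b+\mathbf 1_w$, with $z$ the path from $w$. It shows that $x+z$ is optimal for $b+\mathbf 1_w$, so $z$ is the cheapest residual path. ∎

### B. Proof of Theorem 1

**Configurations.** A *configuration* $\omega$ consists of:

- nonnegative integer arc flows $x$ and discards $q$ that respect the capacities;
- one residual step out of each source and processor, such that these steps form a tree directed toward $o$.

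It determines supplies $D_i(\omega)=q_i+\sum_jx_{ij}$. Given the costs, let $y_a$ be the cost of the tree path from node $a$ to $o$, with $y_o=0$.

Consider the requirement $y_a\le\mathrm{cost}(a\to a')+y_{a'}$ for every residual step. Explicitly, it reads

$$
\begin{array}{lll}
\text{link }e=(i,j): & x_e<C_e\Rightarrow y_i-y_j\le c_e, & x_e>0\Rightarrow y_i-y_j\ge c_e;\\[2pt]
\text{own arc }(i,j): & y_i\le y_j, & x_{ij}>0\Rightarrow y_i\ge y_j;\\[2pt]
\text{discard edge of }i: & y_i\le f_i, & q_i>0\Rightarrow y_i\ge f_i;\\[2pt]
\text{processing edge of }j: & G_j<C_j\Rightarrow y_j\le c_j+h_j'(G_j+1), & G_j>0\Rightarrow y_j\ge c_j+h_j'(G_j).
\end{array} \tag{5}
$$

Let $E_\omega$ be the event that $D=D(\omega)$ and (5) holds.

On $E_\omega$, no residual cycle has negative cost, so the flow is optimal. Its tree paths are cheapest paths. Conversely, the cascades of the optimal flow form a tree, because a suffix of a cheapest path is cheapest, and their costs satisfy (5). By Lemma 1(c), almost surely exactly one of the countably many events $E_\omega$ occurs. By independence,

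$$
\mathbb P(E_\omega)=W(\omega)\prod_i\mathbb P\big(D_i=D_i(\omega)\big), \tag{6}
$$

where $W(\omega)$ is the probability that the costs satisfy (5).

Fix $\omega$ with $\mathbb P(E_\omega)>0$ whose tree path from $w$ contains at least $m+2$ processors. Starting at its $m$th processor, write this path as

$$
j\to i\to j'\to i'\to j''.
$$

The steps $j\to i$ and $j'\to i'$ reduce flow, so $x_{ij}\ge1$ and $x_{i'j'}\ge1$.

Also $q_i=q_{i'}=0$. Otherwise (5) would make direct discarding a second cheapest path, which has probability zero. Each arc carries at most $K$ units, so the supplies of $i$ and $i'$ lie in the range covered by A3. The same will hold after the modifications below.

We construct a configuration $\tilde\omega$, whose path from $w$ has $m$ or $m+1$ processors, such that

$$
\mathbb P(E_{\tilde\omega})\ge\frac{\gamma\kappa^2}{\phi}\,\mathbb P(E_\omega). \tag{7}
$$

**Case 1: $e=(i,j)$ is a link.** Put $a=x_e\in\{1,\dots,K\}$. Set $x_e$ to zero and replace the tree step $j\to i$ by $j\to o$. The load of $j$ becomes $\tilde G=G_j-a<C_j$, so the new step is residual. The only supply change is that $D_i$ falls by $a$. Thus the product in (6) is multiplied by at least $\kappa$.

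To compare $W(\omega)$ and $W(\tilde\omega)$, condition on all costs except $c_e$ and $c_j$. Let $Q$ consist of $j$ and its descendants. Prices outside $Q$ are now fixed and are the same in both trees. Prices inside $Q$ equal $z=y_j$ plus fixed offsets, also the same in both trees. We have

$$
z=y_i-c_e\ \text{ in }\omega,\qquad z=c_j+h_j'(\tilde G+1)\ \text{ in }\tilde\omega.
$$

Consider all conditions in (5) except those for $e$ and for the processing edge of $j$. They are identical in the two configurations, and they depend on $c_e,c_j$ only through $z$. Let $I$ be the set of $z$ satisfying them.

The conditional value of $W(\omega)$ is at most

$$
\int_I g_e(y_i-z)\,\mathbb P\big(c_j\le z-h_j'(G_j)\big)\,dz. \tag{8}
$$

In $\tilde\omega$, the conditions for the processing edge of $j$ hold automatically by convexity. So the conditional value of $W(\tilde\omega)$ equals

$$
\int_I g_j\big(z-h_j'(\tilde G+1)\big)\,\mathbb P(c_e\ge y_i-z)\,dz. \tag{9}
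$$

Costs are nonnegative, so wherever the integrand of (8) is positive we have $h_j'(G_j)\le z\le y_i\le f_i$. Since $1\le\tilde G+1\le G_j$, convexity and (2) give

$$
0\le z-h_j'(\tilde G+1)\le F,\qquad y_i-z\le F.
$$

By A1 and A2, the integrand of (9) is then at least $\gamma g_e(y_i-z)/\phi$. Hence $W(\tilde\omega)\ge(\gamma/\phi)W(\omega)$, which proves (7).

**Case 2: $(i,j)$ is an own arc and $(i',j')$ is a link.** Apply Case 1 at $j'$. The new path has $m+1$ processors.

**Case 3: $(i,j)$ and $(i',j')$ are both own arcs.** Then $e=(i,j')$ is a link. The step $i\to j'$ is residual, so $a=x_e\le K-1$. Make three changes:

- set $x_e$ to zero;
- increase $x_{i'j'}$ by $a$;
- decrease $x_{ij}$ by one.

The load of $j'$ is unchanged, and that of $j$ falls by one. Replace the tree steps $j\to i\to j'$ by $i\to j\to o$. The result is a configuration whose path from $w$ has $j$ as its last processor. The supply of $i$ falls by $a+1$ and that of $i'$ rises by $a$. The product in (6) is therefore multiplied by at least $\kappa^2$.

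Condition again on all costs except $c_e,c_j$. Let $Q$ consist of $i$ and its descendants in the old tree. In both trees $y_i=y_j=z$, prices in $Q$ have the same offsets from $z$, and the remaining prices are fixed. With $G_j$ denoting the old load,

$$
z=c_e+y_{j'}\ \text{ in }\omega,\qquad z=c_j+h_j'(G_j)\ \text{ in }\tilde\omega.
$$

Both modified own arcs have equal prices at their ends in both trees, so their conditions hold automatically. We may thus define a common set $I$ as in Case 1. The counterparts of (8) and (9) are

$$
\int_I g_e(z-y_{j'})\,\mathbb P\big(c_j\le z-h_j'(G_j)\big)\,dz
\quad\text{and}\quad
\int_I g_j\big(z-h_j'(G_j)\big)\,\mathbb P(c_e\ge z-y_{j'})\,dz.
$$

Where the first integrand is positive, $h_j'(G_j)\le z\le f_i$. Since $G_{j'}>0$, the conditions defining $I$ also give $y_{j'}\ge h'_{j'}(1)$. Therefore $z-h_j'(G_j)\in[0,F]$ and $z-y_{j'}\le F$. Assumptions A1 and A2 again yield (7).

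**Counting preimages.** Given $\tilde\omega$ and the case number, follow the tree path from $w$ to its last processor. In Cases 1 and 2, the cut link enters this processor. In Case 3, it leaves this processor's own source. There are at most $\Delta$ choices for the link and $K$ choices for its former flow. These choices determine $\omega$.

An image with $m$ processors comes from Case 1 or 3, and an image with $m+1$ comes from Case 2. Each image therefore has at most $2\Delta K$ preimages. Summing (7) gives

$$
\mathbb P(N_w\ge m+2)\le A\,\mathbb P(m\le N_w\le m+1)
=A\big[\mathbb P(N_w\ge m)-\mathbb P(N_w\ge m+2)\big].
$$

Rearranging proves the recursion. Iterating it gives the tail bound, and summing the tails gives $\mathbb EN_w\le2/(1-\rho)=2(1+A)$. No case changes the supply of $w$, which proves the last claim. ∎

### C. Proof of Theorem 2

**The test.** Let $U$ be the subgraph induced by the nodes within distance $4s+2$ of $i$. Its boundary $B$, the set of nodes at distance exactly $4s+2$, consists of sources. Only these nodes can have arcs leaving $U$.

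The restriction of any global optimum to $U$ is optimal for $U$ with some boundary supplies $0\le b\le D_B$. Indeed, subtract the flow leaving $U$ from the boundary supplies. Any improvement inside $U$ would then improve the global solution.

For $0\le k\le\bar k=\min(C_e,C_j,D_i)$, let $\Phi_b(k)$ be the optimal cost on $U$ subject to $x_e=k$.

For $1\le k\le\bar k$, form the *$k$th base instance* on $U$. Delete $e$, give $i$ the supply $D_i-k$, and give $j$ the supply $k-1$. Let $\alpha_b(k)$ and $\beta_b(k)$ be the marginal costs of one more unit at $i$ and at $j$, respectively. Adding the unit at $i$ corresponds to $x_e=k-1$, and adding it at $j$ corresponds to $x_e=k$. Hence

$$
\Phi_b(k)-\Phi_b(k-1)=c_e-\big(\alpha_b(k)-\beta_b(k)\big). \tag{10}
$$

By Lemma 1(a), for every admissible $b$,

$$
\alpha_b(k)-\beta_b(k)\in J_k:=\big[\alpha_0(k)-\beta_{D_B}(k),\ \alpha_{D_B}(k)-\beta_0(k)\big].
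$$

The test is undecided if $c_e\in J_k$ for some $k$. Otherwise it returns the number of $k$ with $c_e<\min J_k$.

In the latter case, each increment (10) is nonzero and has a sign independent of $b$. By Lemma 1(b), the returned number is the unique minimizer of every $\Phi_b$. This proves (a).

**The base instances satisfy A1–A3.** Fix $k\le\min(C_e,C_j)$ and condition on $D_i\ge k$, if this event has positive probability.

A supply of $k-1$ at $j$ amounts to reducing its capacity by $k-1$ and replacing $h_j$ by $h_j(k-1+\cdot)$. The capacity remains positive, and (2) is preserved by convexity. The source $i$ has lost one arc, so A3 is needed for $D_i-k$ only on $[0,K(d_i-1)]$. This follows from A3 for $D_i$, because $k\le K$. Theorem 1 therefore applies to the base instance with boundary supplies $D_B$.

**Interpolation.** In this instance, let $\tau_0=\min_p h_p'(1)$, where $p$ ranges over its processors. For $\tau\in[\tau_0,\tau_0+F]$, replace the discard cost of each boundary source $a$ by $\min(f_a,\tau)$. This preserves (2).

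For $w\in\{i,j\}$, let $y_w(\tau)$ be the marginal cost at $w$. At $\tau=\tau_0+F$, all discard costs have their original values. At $\tau=\tau_0$, discarding all boundary data is optimal, with or without the extra unit at $w$. Thus $y_w(\tau_0)$ is the marginal cost for boundary supply zero.

For fixed costs and arrivals, each optimal value is continuous and piecewise linear in $\tau$. Where the optimum is unique and $\tau\notin\{f_a\}$, its derivative is the total discarded at boundary sources with $f_a>\tau$. By Lemma 1(c), the extra unit increases this total by one if its cascade ends by discarding at such a source. Otherwise the total is unchanged.

A cascade from $i$ or $j$ that reaches $B$ must visit processors at each of the original distances $1,3,\dots,4s+1$ from $i$. By Fubini's theorem, almost surely and for almost every $\tau$,

$$
0\le y_w'(\tau)\le\mathbf 1\{N_w(\tau)\ge2s+1\}.
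$$

Integrating and applying Theorem 1 at each $\tau$ gives

$$
\mathbb E\big[y_w(\tau_0+F)-y_w(\tau_0)\big]\le F\rho^s.
$$

Adding the bounds for $w=i$ and $w=j$, we obtain

$$
\mathbb E\big[\,|J_k|\ \big|\ D_i\ge k\big]\le2F\rho^s. \tag{11}
$$

Neither $J_k$ nor $D_i$ depends on $c_e$, whose density is at most $\phi$. A union bound over at most $K$ values of $k$ proves (b). ∎

### D. Proof of Theorem 4

(a) Let $i$ and $j$ be the removed source and processor. First raise the supply at $j$ from $0$ to $C_j$, one unit at a time. At the end, $j$ accepts no data, so the optimal arc flows are those with $j$ removed. This takes at most $K$ cascades. Each intermediate instance satisfies A1–A3, as in Appendix C.

Next, with $j$ removed, compare supply $0$ at $i$ with supply $D_i$ by adding one unit at a time. Units beyond $Kd_i$ are discarded and change no arc flow. The total change is thus bounded by the lengths of the cascades from $i$ at the fixed supplies $0,\dots,Kd_i-1$. There are at most $(\Delta+1)K$ of these, and Theorem 1 applies to each by its last sentence.

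A cascade with $N$ processors changes at most $2N$ arcs, each by one unit. Since $\mathbb EN\le2(1+A)$, the bound follows.

(b) Use the neighborhood $U$ of Appendix C. It has $M\le(\Delta+1)^{4s+2}$ processors. Each processed unit pays at most one link cost and one processing cost. The perturbation therefore changes the cost of any plan on $U$ by at most $2\eta KM$. It changes each increment (10) by at most $4\eta KM$.

If $c_e$ is farther than $4\eta KM$ from every $J_k$, all increments keep their signs for all boundary supplies. No admissible perturbation can then change $x_e$. By (11), the probability that some perturbation changes $x_e$ is at most

$$
\varepsilon_s+8K^2\phi\,\eta\,(\Delta+1)^{4s+2}.
$$

Taking $s=\lfloor\ln(1/\eta)/(8\ln(\Delta+1))\rfloor$ makes this $O(\eta^\nu)$, with

$$
\nu=\min\Big\{\frac12,\ \frac{\ln(1/\rho)}{8\ln(\Delta+1)}\Big\}.
$$

For the cost bound, let $\Psi(x)$ be the true cost of link decisions $x$ after optimizing the own arcs. Define $\hat\Psi$ in the same way for the perturbed costs. Let $x^*$ and $\hat x$ be their minimizers. Then

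$$
\Psi(\hat x)-\Psi(x^*)\le(\Psi-\hat\Psi)(\hat x)-(\Psi-\hat\Psi)(x^*).
$$

The function $\Psi-\hat\Psi$ has one term for each link and one for each device and slot. Each term is at most $\eta K$ in absolute value, and each link decision enters at most three terms. The right side is therefore at most $6\eta K$ times the number of changed links. Taking expectations completes the proof. ∎

### E. Proof of Theorem 5

Place the devices on a line. Even devices have processing capacity one in slot 2, and all other processing capacities are zero. In slot 1, odd devices have unit-capacity links to their neighbors. Set $h=0$ and all discard costs to $0.9$. The distributions in (a) satisfy A1–A3.

Put $m=R+1$. Consider consecutive processors $p_0,\dots,p_m$ and the slot-1 sources $i_1,\dots,i_m$ between them. Let $l_k$ and $r_k$ be the costs of the left and right links of $i_k$. Write $S_k=\sum_{a\le k}(l_a-r_a)$, with $S_0=0$. Call this stretch *prepared* if:

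- each $i_k$ has one unit, and all other sources adjacent to these processors have none;
- $l_k,r_k\le0.1$ and $|S_k|\le0.05$ for all $k$;
- $c_{p_0}\in[0.4,0.5]$, and $c_{p_k}\le0.1$ for $0<k<m$.

Given $|S_{k-1}|\le0.05$, the conditions on $l_k,r_k,S_k$ hold with probability at least $0.005$. The other conditions are $O(m)$ independent events, each of probability bounded below. So the stretch is prepared with probability at least $c_1^m$, for an absolute constant $c_1>0$.

A prepared stretch is a separate subproblem. Suppose a plan discards the unit at $i_k$. There is an idle processor to its left; let $p_a$ be the nearest one. The sources $i_{a+1},\dots,i_{k-1}$ must be sending right. Redirecting them to the left and sending the discarded unit left changes the cost by

$$
c_{p_a}+S_{k-1}-S_a+l_k-0.9\le-0.2.
$$

So an optimal plan discards nothing and leaves exactly one processor $p_a$ idle. Its cost is $S_a-c_{p_a}$ plus a term independent of $a$. There are now two cases of interest.

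- If $c_{p_m}\in[0.2,0.3]$, the optimum has $a=0$, and $i_1$ sends right.
- If $c_{p_m}\in[0.6,0.7]$, the optimum has $a=m$, and $i_1$ sends left.

In either case, every other plan costs at least $0.05$ more. The two cases are equally likely. They are indistinguishable to $i_1$, because $p_m$ is $2m-1>R$ hops away.

For (a), choose $\lfloor cn/R\rfloor$ stretches whose surrounding $(R+1)$-hop neighborhoods are disjoint. Condition on the policy's randomness. For each stretch, consider the event that it is prepared, one of the two cases occurs, and $i_1$ decides wrongly. These events are independent. Each has probability at least $0.1c_1^m\ge c^R$ for sufficiently small $c$. This proves (a).

For (b), prepare all these stretches, give every other source zero supply, and choose between the two cases independently with fair coins. The expected excess cost is at least $0.025$ per stretch. Some fixed outcome of the coins attains at least this expectation. ∎
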